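# A Short Proof That Iterative Filter Design Attains the Causal Quadratic Rate-Distortion Function of Regular Gaussian Stationary Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Derpich and Østergaard that alternately optimizing the causal filters around an AWGN channel yields the stationary causal rate-distortion function (RDF) under mean squared error. The source is Gaussian, stationary and regular, that is, it has a spectral density and a finite differential entropy rate. Filters are understood in the mean-square sense. The proof rests on the Shannon lower bound, applied after adding to the source a linear function of its future innovations. One step of the iteration produces such a bound, and an elementary inequality shows that the other step removes a fixed fraction of the gap to it. Hence the convergence is geometric, and the limit is optimal among all causal reconstructions, stationary or not. We then recover the closed-form rate-loss bounds, the first-order Gauss-Markov formula and, for codes with shared dither, the operational gaps of about 0.254 and 1.254 bits/sample.

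## I. Introduction

A source code is causal if no reconstruction sample depends on later source samples. It has zero delay if, in addition, each sample is decoded as soon as it is encoded. For sources with memory, these restrictions generally raise even the required mutual information above Shannon's RDF $R(D)$.

Derpich and Østergaard [1] studied this loss for Gaussian stationary sources. They bounded the information-theoretic causal RDF $R_c^{it}(D)$ by its stationary version $\overline{R_c^{it}}(D)$. Their central result [1, Thm. 5 with Lemma 3] is that an iterative design of filters around an *additive white Gaussian noise* (AWGN) channel converges to the unique filters realizing $\overline{R_c^{it}}(D)$. Their argument reduces the problem to jointly Gaussian reconstructions and imports one step of the iteration from [2]. It then appeals to strict convexity of the design cost, which is treated by a second-derivative computation and a perturbation argument. Their operational bound in terms of $R_c^{it}(D)$ needs a separate finite-block construction and a passage to the limit.

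The equality $R_c^{it}=\overline{R_c^{it}}$ was conjectured in [1]. Derpich, Guerrero and Østergaard [3] proved a version of it for Markov sources of finite order. Johannesson *et al.* [4] solved the filter design problem without feedback in Hardy space. In economics, Jurado [5] solved an essentially equivalent tracking problem in the frequency domain, with a multiplier for the causality constraint and a different iteration. Such multipliers also appear in work on Gaussian feedback capacity [6], [7].

In this paper we prove the theorem of [1] without joint convexity, Gaussian reduction or finite-block optimization. We read the multiplier as a modification of the source, so that the converse becomes the Shannon lower bound. The convergence then comes from the identity
$$(a+b)(ab+c^2)-b(a+c)^2=a(b-c)^2 .$$
This identity solves one step of the iteration and also shows that the progress made in that step controls the distance to optimality. Like [1], we assume a spectral density and a finite differential entropy rate. The finite-horizon statements [1, Lemma 2, Thm. 2] are neither used nor reproved.

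Several ingredients are borrowed. The design problem and the iteration are from [1]. The optimal noise-shaping response, rederived below, is from [2]. The realization with a white channel output follows [8], [9], and the Hardy-space factorization is used as in [4]. Monitoring an alternating minimization with a dual bound goes back to Blahut [10].

Section II fixes the definitions, and Section III states the main theorem and its three lemmas. Section IV gives the upper bounds, Section V an example and Section VI the conclusions. The proofs occupy Sections VII to XII, and the Appendix states the classical facts (A1)–(A4) on which they rely.

### Notation

Rates are in nats unless bits are mentioned. We write $\int u$ for $\frac1{2\pi}\int_{-\pi}^{\pi}u\,d\omega$, and relations between functions hold almost everywhere. $\mathcal L^2$ is the real Hilbert space of square-integrable frequency responses with real impulse responses, with $\langle u,v\rangle=\int uv^*$. Its subspace of causal responses is $\mathcal H^2$. The geometric mean
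$$\Gamma(u)\triangleq\exp\int\ln|u|$$
is multiplicative. By Jensen's inequality, $\Gamma(u)\le\int|u|$, with equality only if $|u|$ is constant. Entropy and differential entropy are denoted by $H$ and $h$.

## II. Preliminaries

Throughout, $\{x(k)\}_{k\in\mathbb Z}$ is a zero-mean Gaussian stationary source with variance $\sigma^2$. It is *regular*: it has a power spectral density (PSD) $S$ with $\Gamma(S)>0$. By (A3), $x=G\xi$, where $G\in\mathcal H^2$ is outer (minimum phase), $|G|^2=S$, and $\xi$ is the unit-variance innovation process.

The distortion and the information rate of a reconstruction $y$ are
$$d(x,y)\triangleq\limsup_{\ell\to\infty}\frac1\ell\sum_{k=1}^{\ell}\mathrm E(x(k)-y(k))^2,\qquad \bar I(x;y)\triangleq\limsup_{\ell\to\infty}\frac1\ell I(x_1^\ell;y_1^\ell).$$
The reconstruction is *causal* if it satisfies the Markov chains
$$x_{k+1}^\infty\leftrightarrow x_{-\infty}^k\leftrightarrow y_1^k,\qquad k\ge1. \tag{1}$$

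**Definition 1.** $R_c^{it}(D)$ is the infimum of $\bar I(x;y)$ over causal $y$ with $d(x,y)\le D$. Requiring also that $y$ be jointly stationary with $x$ gives $\overline{R_c^{it}}(D)$.

**Definition 2.** $R_c^{op}(D)$ and $R_{zd}^{op}(D)$ are the infima of the asymptotic expected code length per sample over causal and zero-delay codes, respectively, with distortion at most $D$. As in [1], encoder and decoder may share a dither independent of the source.

All four functions vanish for $D\ge\sigma^2$. For $0<D<\sigma^2$, Shannon's RDF is given by reverse water-filling [11]:
$$R(D)=\frac12\int\ln\frac Sm,\qquad m\triangleq\min\{\theta,S\},\qquad \int m=D. \tag{2}$$

## III. Obtaining the Causal RDF by Filter Design

### A. The Design Problem

Fix a target rate $r>0$ and let $K=e^{2r}$. The system of [1] is
$$v=Ax-Fn,\qquad w=v+n,\qquad y=WA^{-1}w. \tag{3}$$
Here $n$ is unit-variance white Gaussian noise independent of $x$, the filter $F$ is strictly causal, and $w$ has variance $K$. The design variables are $W$ and $f=|1-F|$, which we normalize as
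$$\tau\triangleq f/\sqrt K,\qquad g\triangleq WG .$$
A causal filter acting on $x$ means a mean-square limit of causal FIR filters. By (A2), $W$ is such a filter exactly when $g\in\mathcal H^2$. In these variables, Optimization Problem 1 of [1] is the following.

**Optimization Problem 1.** Minimize
$$J(\tau,g)\triangleq\|g-G\|^2+\frac{\langle\tau,|g|\rangle^2}{1-\|\tau\|^2}$$
over $g\in\mathcal H^2$ and $\tau\in\mathcal T\triangleq\{\tau\in\mathcal L^2:\ \tau\ge0,\ \|\tau\|<1,\ \Gamma(\tau)\ge e^{-r}\}$.

We denote the infimum by $D_*(r)$. For a given pair $(\tau,g)$ we abbreviate
$$p\triangleq1-\|\tau\|^2,\qquad \nu\triangleq\langle\tau,|g|\rangle/p,\qquad N\triangleq\nu\langle\tau,|g|\rangle=\nu^2p,$$
so that $J=\|g-G\|^2+N$.

### B. A Family of Lower Bounds

Let $\mathcal E\triangleq G+(\mathcal H^2)^\perp$ be the set of responses whose causal part is $G$. For $\psi\in\mathcal E$, define
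$$\Lambda_r(\psi)\triangleq e^{-2r}\,\Gamma(\psi)^2-\|\psi-G\|^2 .$$
This is the Shannon lower bound on the distortion of the source $\psi\xi$, minus the variance added to $x$. The first lemma shows that optimizing $g$ produces such a bound.

**Lemma 1.** For all $\tau\in\mathcal T$, $g\in\mathcal H^2$ and $\psi\in\mathcal E$,
$$J(\tau,g)\ \ge\ \langle\tau,|\psi|\rangle^2-\|\psi-G\|^2\ \ge\ \Lambda_r(\psi). \tag{4}$$
For fixed $\tau$, the cost has a unique minimizer $g$. It satisfies $J(\tau,g)<\sigma^2$, $g\neq0$, and
$$\psi\triangleq g+\nu\tau\frac g{|g|}\in\mathcal E,\qquad J(\tau,g)-\Lambda_r(\psi)=\nu^2-e^{-2r}\,\Gamma(|g|+\nu\tau)^2. \tag{5}$$

The second lemma bounds the gap in (5) by the gain from optimizing $\tau$.

**Lemma 2.** For fixed nonzero $g\in\mathcal H^2$, the cost has a unique minimizer $\tau'\in\mathcal T$. It takes values in $(0,1)$ and is determined, together with a constant $\mu>0$, by
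$$\frac1{\tau'}-\tau'=\frac{|g|}\mu,\qquad\Gamma(\tau')=e^{-r}. \tag{6}$$
For every $\tau\in\mathcal T$, with $p$ and $\nu$ evaluated at $(\tau,g)$,
$$\nu^2-e^{-2r}\,\Gamma(|g|+\nu\tau)^2\ \le\ \frac2p\,\big[J(\tau,g)-J(\tau',g)\big]. \tag{7}$$

The third lemma extends the lower bound to arbitrary causal reconstructions.

**Lemma 3.** If $y$ is causal and $\bar I(x;y)\le r$, then $d(x,y)\ge\Lambda_r(\psi)$ for every $\psi\in\mathcal E$.

### C. Convergence of the Iteration

> **Iterative Procedure** ([1, Procedure 2]). Start from $g_0=G$, that is, $W\equiv1$. For $i=1,2,\dots$:
>
> Step 1: Let $\tau_i$ minimize $J(\cdot,g_{i-1})$ over $\mathcal T$.
>
> Step 2: Let $g_i$ minimize $J(\tau_i,\cdot)$ over $\mathcal H^2$, and put $D_i=J(\tau_i,g_i)$.

In [1], Step 1 is restricted to $\Gamma(\tau)=e^{-r}$. By (6), this makes no difference.

**Theorem 1.** For every regular Gaussian stationary source and every $r>0$, the following hold.

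(a) Optimization Problem 1 has a unique solution $(\tau_*,g_*)$, and $(\tau_i,g_i)\to(\tau_*,g_*)$ in $\mathcal L^2$. There is a $\rho\in(0,1)$, depending on $S$ and $r$, such that
$$0\le D_{i+1}-D_*(r)\le\rho\,\big(D_i-D_*(r)\big),\qquad i\ge1. \tag{8}$$
Moreover,
$$D_*(r)=\max_{\psi\in\mathcal E}\Lambda_r(\psi). \tag{9}$$

(b) $D_*$ is a continuous decreasing bijection from $(0,\infty)$ onto $(0,\sigma^2)$, and
$$R_c^{it}(D_*(r))=\overline{R_c^{it}}(D_*(r))=r. \tag{10}$$
This point is realized by system (3) with $W=g_*/G$ and $|1-F|=\sqrt K\tau_*$, the filters being causal in the mean-square sense. In particular, $\overline{R_c^{it}}(D_i)\to r$.

**Remark 1.** By (8), $D_i$ decreases strictly as long as it is not optimal. This proviso is absent from [1, Thm. 5], but it is necessary: for a white source the first iteration is already optimal.

**Remark 2.** The joint convexity of $J$ is not needed, but it follows from the Cauchy–Schwarz step in Section VII. That step gives
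$$\|g\|^2+N=\max_{u\ge0}\big\{2\langle u,|g|\rangle+\langle u,\tau\rangle^2-\|u\|^2\big\},$$
with the maximum attained at $u=|g|+\nu\tau$. Each function in braces is convex in $(\tau,g)$. The convexity is not strict everywhere, since $J(\tau,0)=\sigma^2$ for all $\tau$.

## IV. Upper Bounds

### A. Operational Rates

Replacing the AWGN channel by a dithered quantizer gives the bounds of [1, Thms. 6 and 7]. Because of (10), the same code also gives the bound of [1, Thm. 1].

**Theorem 2.** For a regular Gaussian stationary source, $D>0$, and codes with shared dither,
$$R_c^{op}(D)\le R_c^{it}(D)+\tfrac12\ln\tfrac{2\pi e}{12},\qquad R_{zd}^{op}(D)\le R_c^{it}(D)+\tfrac12\ln\tfrac{2\pi e}{12}+\ln2 .$$
The two gaps are approximately 0.254 and 1.254 bits/sample.

### B. Closed-Form Bounds

Let $R^\perp$ be the RDF when the error must be uncorrelated with the source. It is given [12], [8] in terms of a parameter $\mu>0$ by
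$$R^\perp(\delta)=\int\operatorname{arsinh}\frac{\sqrt S}{2\mu},\qquad \delta=\frac12\int\Big(\sqrt{S+4\mu^2}-\sqrt S\Big)\sqrt S. \tag{11}$$
The next result is [1, Thm. 4].

**Theorem 3.** Consider a regular Gaussian stationary source and $0<D<\sigma^2$, and put $t=1-D/\sigma^2$. Choose $\varepsilon\in[0,D]$ such that $\varsigma\triangleq\int1/\max\{\varepsilon,S\}$ is finite, and define
$$B_1\triangleq R^\perp(D/t)-R(D),\qquad B_2\triangleq\frac12\int\ln\Big(1+\frac{tS}D\Big)-R(D),$$
$$B_3\triangleq\frac12\ln\min\Big\{\Big(1+\frac\varepsilon D\Big)(t+\varsigma D),\ 2,\ \frac{\sigma^2}D\Big\}.$$
Then
$$R_c^{it}(D)-R(D)=\overline{R_c^{it}}(D)-R(D)\le B_1\le B_2\le B_3\le\tfrac12\ln2 .$$
Also, $B_2<B_3$ unless the source is white and $\varepsilon=0$.

The exception, which is not noted in [1], is necessary: in that case $B_2=B_3=0$.

## V. Example

Take the first-order Gauss-Markov source $G=1/(1-az^{-1})$, with $|a|<1$. Put $\beta=a/K$ and $C=1/(1-a\beta)$, and define
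$$\psi=C(1-\beta z)G=G-C\beta z,\qquad \tau=\frac{Ce^{-r}}{|\psi|},\qquad g=\frac{1-1/K}{1-\beta z^{-1}}\,G .$$
Then $\psi\in\mathcal E$ and $\Gamma(\psi)=C$. On the unit circle,
$$|1-\beta z|^2-|1-az|^2/K=(1-1/K)/C .$$
This gives $\tau<1$ and $g=(1-\tau^2)\psi$. Hence $\tau\in\mathcal T$, $\nu=Ce^{-r}$ and $|\psi-g|=\nu\tau$. It follows that
$$J(\tau,g)=\nu^2-\|\psi-G\|^2=\Lambda_r(\psi)=\frac1{K-a^2},$$
so the pair is optimal by (4). Scaling to a driving-noise variance $\sigma_0^2$ and using (10), we recover [1, Thm. 3]:
$$R_c^{it}(D)=\tfrac12\ln\big(a^2+\sigma_0^2/D\big),\qquad 0<D<\sigma^2 .$$

For $a=0.9$, $\sigma_0^2=1$ and 0.2601 bits/sample, these formulas give $D\approx1.6022$ and $W\approx0.3027+0.1900z^{-1}+0.1192z^{-2}+\cdots$. The FIR computations in [1] report the distortion 1.6023 and the coefficients 0.3027, 0.1899 and 0.1192.

## VI. Conclusions

For a regular Gaussian stationary source, the least mean squared error attainable causally at a given information rate is the best of the shifted Shannon lower bounds $\Lambda_r(\psi)$. The iteration of [1] generates these bounds as it runs. Comparing each iterate with its own bound proves convergence, uniqueness and optimality together. It also supplies a stopping rule, since the gap in (5) bounds the remaining error.

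## VII. Proof of Lemma 1

Since $g-G\in\mathcal H^2$ is orthogonal to $\psi-G$,
$$J(\tau,g)+\|\psi-G\|^2=\|\psi-g\|^2+N. \tag{12}$$
The triangle and Cauchy–Schwarz inequalities, together with $\|\tau\|^2+p=1$, give
$$\langle\tau,|\psi|\rangle\le\|\tau\|\,\|\psi-g\|+\sqrt p\,\sqrt N\le\big(\|\psi-g\|^2+N\big)^{1/2}.$$
Also $\langle\tau,|\psi|\rangle\ge\Gamma(\tau\psi)\ge e^{-r}\Gamma(\psi)$. This proves (4).

The function $J(\tau,\cdot)$ is the sum of $\|\cdot\|^2$ and a continuous convex function, so it has a unique minimizer $g$ on $\mathcal H^2$. Since $J(\tau,tG)=\sigma^2-2t\sigma^2+O(t^2)$, the minimum is below $\sigma^2=J(\tau,0)$. Thus $g$ is nonzero, and $|g|>0$ almost everywhere by (A1).

Define $\psi$ as in (5). For $\phi\in\mathcal H^2$, dominated convergence with dominating function $\tau|\phi|$ gives
$$0=\frac{d}{dt}J(\tau,g+t\phi)\Big|_{t=0}=2\langle\psi-G,\phi\rangle .$$
Hence $\psi\in\mathcal E$. The right side of (12) now equals $\nu^2\|\tau\|^2+\nu^2p=\nu^2$, and $|\psi|=|g|+\nu\tau$. This proves (5). ∎

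## VIII. Proof of Lemma 2

Let $a=|g|$, which is positive by (A1). The first equation in (6) says that $-\ln\tau'=\operatorname{arsinh}(a/2\mu)$. The integral of this function decreases continuously and strictly from $\infty$ to $0$ as $\mu$ runs over $(0,\infty)$. So (6) has a unique positive solution, and $\tau'<1$.

Since $a\tau'=\mu(1-\tau'^2)$, the value of $N$ at $(\tau',g)$ is
$$N'=\mu\langle\tau',a\rangle=\mu^2(1-\|\tau'\|^2)\le\mu^2. \tag{13}$$

Take any $\tau\in\mathcal T$, and set $b=\nu\tau$ and $c=\mu\tau'$. Then
$$\langle\tau,a+b\rangle=\nu,\qquad a+c=\mu/\tau',\qquad \int(ab+c^2)=\mu^2+N-N'.$$
Taking geometric means in
$$(a+b)(ab+c^2)=b(a+c)^2+a(b-c)^2\ \ge\ b(a+c)^2$$
yields
$$\Gamma(a+b)\,(\mu^2+N-N')\ \ge\ \Gamma(b)\,\Gamma(a+c)^2\ \ge\ \nu\mu^2e^{r}.$$
Therefore
$$\nu=\langle\tau,a+b\rangle\ \ge\ e^{-r}\Gamma(a+b)\ \ge\ \frac{\nu\mu^2}{\mu^2+N-N'}. \tag{14}$$
Comparing the two ends shows that $N\ge N'$. Equality forces $b=c$ and $\Gamma(\tau)=e^{-r}$, and hence $\tau=\tau'$. Thus $\tau'$ is the unique minimizer.

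Since $\mu^2\ge N'$, the last term of (14) is at least $\nu N'/N$. Consequently
$$\nu^2-e^{-2r}\Gamma(a+b)^2\le\nu^2\Big(1-\frac{N'^2}{N^2}\Big)\le\frac{2\nu^2}N\,(N-N')=\frac2p\,(N-N'),$$
which is (7). ∎

## IX. Proof of Lemma 3

We may assume that $d(x,y)<\infty$. Let $s=\psi\xi$. The difference $s(k)-x(k)$ is a linear function of $\xi_{k+1}^\infty$. By (1), it has zero mean given $x_{-\infty}^k$ and $y(k)$. Hence
$$d(s,y)=d(x,y)+\|\psi-G\|^2 ,$$
and it remains to show that $d(s,y)\ge e^{-2r}\Gamma(\psi)^2$.

Because $\bar I$ involves only finite blocks of $x$, we first approximate $s$. Fix $\epsilon\in(0,1)$. Trigonometric polynomials are dense in $L^2(S\,d\omega)$, so there is a two-sided FIR filter $T$, with lags in some interval $[-M,M]$, such that $\|TG-\psi\|\le\epsilon^2$. Let $s'=Tx+\epsilon\eta$, where $\eta$ is unit-variance white Gaussian noise independent of $(x,y)$. Then
$$\sqrt{d(s',y)}\le\sqrt{d(s,y)}+2\epsilon .$$

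On the block $B=\{M+1,\dots,\ell-M\}$, the process $s'$ is a function of $x_1^\ell$ and $\eta$. Therefore
$$I(x_1^\ell;y_1^\ell)\ge I(s'_B;y_B)\ge h(s'_B)-\frac{|B|}2\ln\frac{2\pi e\,\mathrm E\|s'_B-y_B\|^2}{|B|},$$
where the last step is the Shannon lower bound. Dividing by $\ell$ and using (A3) gives
$$d(s',y)\ \ge\ e^{-2r}\,\Gamma(|TG|^2+\epsilon^2)\ \ge\ e^{-2r-\epsilon}\,\Gamma(\psi)^2 .$$
The second inequality holds because $u\mapsto\ln(u^2+\epsilon^2)$ is Lipschitz with constant $1/\epsilon$. Letting $\epsilon\to0$ completes the proof. ∎

## X. Proof of Theorem 1

*Convergence of the distortions.* Write $D_*=D_*(r)$. By Lemmas 1 and 2, the iterates are well defined, $0<\tau_i<1$, and $D_i\le D_1<\sigma^2$. Let $p_i$ and $\psi_i$ be the values of $p$ and $\psi$ at $(\tau_i,g_i)$. Then (4), (5) and (7) give
$$D_i-D_*\ \le\ D_i-\Lambda_r(\psi_i)\ \le\ \frac2{p_i}\,(D_i-D_{i+1}). \tag{15}$$
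This proves (8) with $\rho=1-\frac12\inf_ip_i$, provided that the infimum is positive.

To check this, note that $D_i<\sigma^2$ implies $\|g_i\|\le2\sigma$ and $\langle\tau_i,|g_i|\rangle\le\sigma\sqrt{p_i}$. Also $\|1-\tau_i\|^2\le p_i$, because $0<\tau_i<1$. Hence $\int|g_i|\le3\sigma\sqrt{p_i}$. If $p_i\to0$ along a subsequence, every Fourier coefficient of $g_i$ would tend to zero along it. That would give $\liminf\|g_i-G\|^2\ge\sigma^2$ there, contradicting $D_i\le D_1<\sigma^2$.

*Convergence of the filters.* The point $g_{i+1}$ minimizes $J(\tau_{i+1},\cdot)$, which is $\|\cdot\|^2$ plus a convex function. Therefore
$$\|g_{i+1}-g_i\|^2\le J(\tau_{i+1},g_i)-D_{i+1}\le D_i-D_* .$$
The right side decays geometrically, so $g_i$ converges to some $g_*\in\mathcal H^2$. The limit is nonzero because $\|g_*-G\|^2\le D_1<\sigma^2$.

The integral $\int\operatorname{arsinh}(|g|/2\mu)$ is continuous in $g$ and strictly decreasing in $\mu$. So the constant $\mu$ in (6) depends continuously on $g\ne0$. The same is then true of $\tau'$, which is a Lipschitz function of $|g|/\mu$. Thus $\tau_i$ converges to the solution $\tau_*\in\mathcal T$ of (6) for $g_*$. By continuity, $J(\tau_*,g_*)=D_*$.

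*Uniqueness.* The pair $(\tau_*,g_*)$ is optimal in each variable. By (4), (5) and (7), its function $\psi_*$ satisfies $\Lambda_r(\psi_*)=D_*$, which proves (9). Note that $\Gamma(\psi_*)\ge\Gamma(g_*)>0$.

Any solution $(\tau,g)$ gives equality throughout (4) with $\psi=\psi_*$. The equality case of Jensen's inequality forces $\tau|\psi_*|\equiv e^{-r}\Gamma(\psi_*)$. This determines $\tau$, and Lemma 1 then determines $g$. Part (a) is proved.

*Realization.* Let $\mu$ be the constant in (6) for $g_*$. By (A1) and (A2), there are outer functions $1-F$ and $\alpha$ with
$$|1-F|^2=K\tau_*^2,\qquad|\alpha|^2=K(1-\tau_*^2)=K\tau_*|g_*|/\mu .$$
The leading coefficient of $1-F$ is $\sqrt K\,\Gamma(\tau_*)=1$, so $F$ is strictly causal. The quotient $\gamma\triangleq g_*/\alpha$ satisfies $K|\gamma|^2=|g_*|(|g_*|+\mu\tau_*)$, which is integrable. Hence $\gamma\in\mathcal H^2$ by (A2).

With $A=\alpha/G$ and $W=g_*/G$, system (3) becomes
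$$w=\alpha\xi+(1-F)n,\qquad y=\gamma w=g_*\xi+u,\qquad u\triangleq\gamma(1-F)n. \tag{16}$$
The process $w$ is white with variance $K$. The output $y$ is causal and jointly stationary with $x$. The PSDs of $u$ and $y$ satisfy
$$S_u=\tau_*^2S_y=\mu\tau_*|g_*| .$$
By (13), $d(x,y)=J(\tau_*,g_*)=D_*$. Since $u$ is independent of $x$, we have $I(x_1^\ell;y_1^\ell)\le h(y_1^\ell)-h(u_1^\ell)$. Then (A3) gives $\bar I(x;y)\le-\int\ln\tau_*=r$. Thus $\overline{R_c^{it}}(D_*)\le r$.

*Converse.* Suppose that $y$ is causal and $\bar I(x;y)\le r'$, where $0<r'<r$. Lemma 3 gives
$$d(x,y)\ge\Lambda_{r'}(\psi_*)>\Lambda_r(\psi_*)=D_* .$$
Hence $R_c^{it}(D_*)\ge r$, and (10) follows.

*Range of $D_*$.* The inequality $D_*(r')\ge\Lambda_{r'}(\psi_*)>D_*(r)$ shows that $D_*$ is strictly decreasing. By (9) it is convex, hence continuous. As $r\to\infty$,
$$D_*(r)\le J(e^{-r},G)\le\sigma^2/(K-1)\to0 .$$
As $r\to0$, the bound $R(D_*(r))\le r$ and (2) force $D_*(r)\to\sigma^2$. So $\overline{R_c^{it}}$ is the continuous inverse of $D_*$ on $(0,\sigma^2)$, and $\overline{R_c^{it}}(D_i)\to r$. ∎

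## XI. Proof of Theorem 2

We may assume that $D=D_*(r)$ for some $r>0$. We start (16) from rest, so that the encoder needs only $x_1^k$ at time $k$.

Let $\xi'(k)$ be the normalized error in predicting $x(k)$ from $x_1^{k-1}$, and put $\xi'(k)=0$ for $k\le0$. For $k\ge1$ these variables are independent with unit variance. Finite-past predictors converge to the infinite-past predictor, so $\mathrm E(\xi'(k)-\xi(k))^2\to0$. Put $x'=G\xi'$. Splitting the impulse response of $G$ into a finite part and a tail of small norm shows that $\mathrm E(x'(k)-x(k))^2\to0$.

Drive (16) by $\xi'$, and replace the channel by a subtractively dithered uniform quantizer with step $\sqrt{12}$. Denote its dither by $\zeta(k)$ and its output by $q(k)$. By (A4), the errors $n(k)$, $k\ge1$, are independent, uniform, of unit variance, and independent of the source. Therefore
$$\mathrm E\,w(k)^2\le\|\alpha\|^2+\|1-F\|^2=K,$$
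$$\mathrm E(y(k)-x'(k))^2\le\|g_*-G\|^2+\|\gamma(1-F)\|^2=D .$$
It follows that $d(x,y)\le D$. By (A4) again,
$$H(q(k)\mid\zeta(k))=h(w(k))-\ln\sqrt{12}\le r+\tfrac12\ln\tfrac{2\pi e}{12}.$$
The same estimates hold for the time-invariant system in steady state.

Encode each block of $q$ with a Shannon code for the product of the conditional laws of $q(k)$ given $\zeta(k)$. This adds at most one bit per block. Blocks of lengths $1,2,3,\dots$ give the causal bound, and blocks of length one give the zero-delay bound. Finally, $r=R_c^{it}(D)$ by (10). ∎

## XII. Proof of Theorem 3

Let $r=R^\perp(D/t)$, and let $\tau'$ solve (6) for $g=G$. Comparing (11) with (13) gives $N'=D/t$. Inserting the scalar gain $t$, as in [1], we obtain
$$D_*(r)\le J(\tau',tG)=(1-t)^2\sigma^2+tD=D .$$
Theorem 1 now gives $R_c^{it}(D)=\overline{R_c^{it}}(D)\le R^\perp(D/t)$. An AWGN channel with noise variance $D/t$ has an error uncorrelated with the source, so $B_1\le B_2$.

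By (2) and Jensen's inequality,
$$2B_2=\int\ln\Big(\frac mS+\frac{tm}D\Big)\le\ln\Big(t+\int\frac mS\Big). \tag{17}$$
Since $m\le S$, the argument of the last logarithm is at most $1+t$. This is strictly less than both $2$ and $1/(1-t)=\sigma^2/D$.

For the remaining term of $B_3$, put $S_\varepsilon=\max\{\varepsilon,S\}$ and $m_\varepsilon=\min\{\theta,S_\varepsilon\}\le m+\varepsilon$. Because $\varepsilon\le D\le\theta$, we have $m/S=m_\varepsilon/S_\varepsilon$. The functions $m_\varepsilon$ and $1/S_\varepsilon$ are oppositely ordered, so Chebyshev's integral inequality gives
$$t+\int\frac mS\ \le\ t+(D+\varepsilon)\varsigma\ =\ \Big(1+\frac\varepsilon D\Big)(t+\varsigma D)-\frac{t\varepsilon}D .$$
Thus $B_2\le B_3$, and the inequality is strict if $\varepsilon>0$.

Suppose that $\varepsilon=0$ and $S$ is not constant. If $m$ is not constant, Chebyshev's inequality is strict. If $m$ is constant, Jensen's inequality in (17) is strict. ∎

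## XIII. Appendix

**(A1)** [13, Ch. 2] If $g\in\mathcal H^2$ is nonzero, then $\ln|g|$ is integrable.

**(A2)** [13, Chs. 2 and 7] If $0\le u\in\mathcal L^2$ and $\Gamma(u)>0$, there is an outer $\alpha\in\mathcal H^2$ with $|\alpha|=u$ and leading coefficient $\Gamma(u)$. Its causal FIR multiples are dense in $\mathcal H^2$ (Beurling). If $g\in\mathcal H^2$ and $g/\alpha\in\mathcal L^2$, then $g/\alpha\in\mathcal H^2$ (Smirnov).

**(A3)** (Wold, Kolmogorov, Szegő; see [14].) Let $x$ be zero-mean, Gaussian and stationary, with PSD $S$ and $\Gamma(S)>0$. Then $x=G\xi$, where $G$ is outer, $\xi$ is i.i.d. standard Gaussian, and $\xi_{-\infty}^k$ and $x_{-\infty}^k$ have the same closed linear span. Moreover, $h(x_1^\ell)/\ell\to\frac12\ln(2\pi e\,\Gamma(S))$.

**(A4)** [15] Let $\mathcal Q$ be a uniform scalar quantizer. Let $\zeta$ be uniform on its centered cell and independent of $(v,V)$, where $v$ has finite variance and $V$ is arbitrary. Then $n=\mathcal Q(v+\zeta)-\zeta-v$ is uniform on that cell and independent of $(v,V)$. Moreover, $H(\mathcal Q(v+\zeta)\mid\zeta)=h(v+n)-h(n)$.
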